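# On Certifying the Optimization Landscape of Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Ma proved that the objective $\sum_{i\le n}\langle a_i,x\rangle^4$, with Gaussian components $a_i\in\mathbb R^d$ and $d\ll n\ll d^2$, has no spurious local maximum above the level $3(1+\zeta)n$. We ask whether the randomness in their theorem can be replaced by a condition that one can check.

We construct components that polynomials of degree up to about $d^2/n$ cannot tell from Gaussian ones, but whose objective has a spurious local maximum above that level. Together with matching algorithms, the construction locates three limits of spectral and low-degree certificates:

- The absence of all spurious local maxima can be certified exactly up to rank $(4-2\sqrt3)d\approx0.536d$, although it remains true beyond that rank.
- For larger rank, the lowest level certifiable in polynomial time is $\widetilde\Theta(d\sqrt n)$.
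- Certifying the theorem of Ge and Ma itself takes degree $\widetilde\Theta(d^2/n)$.

Under the bipartite planted clique conjecture, the level $d\sqrt n$ is optimal up to logarithms among all polynomial-time algorithms, throughout their range of ranks.

## 1 Introduction

Landscape theorems explain the success of local search by showing that a non-convex objective has no bad local optima. Many of them are proved in two steps. First, a few matrix norm bounds imply that the landscape is benign. Second, random data satisfy these bounds. Such a proof applies to any data that pass the test, and the test can be run on the instance at hand.

We study whether such a proof exists for tensor decomposition. Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, and let $\bar a_i=a_i/\|a_i\|$. To find a component of $T=\sum_ia_i^{\otimes4}$, gradient ascent and the power method maximize

$$f(x)=\sum_{i=1}^n\langle a_i,x\rangle^4,\qquad x\in S^{d-1}.$$

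Let $\mathbb Q$ be the law under which $A$ has independent standard Gaussian entries. Say that $A$ is *benign above $\Lambda$* if $f$ has exactly $2n$ local maxima of value greater than $\Lambda$, one within distance $1/100$ of each $\pm\bar a_i$.

Ge and Ma [GM17] proved that for $d^{1+\epsilon}<n<d^{2-\epsilon}$ and any small constant $\zeta>0$, a Gaussian $A$ is benign above $3(1+\zeta)n$ with high probability. Their proof uses the Kac–Rice formula, and they remark that the earlier spectral approach to landscapes does not reach this problem. Deterministic landscape theorems are known for orthogonal components [GHJY15], nearly orthogonal components [SBRL19], incoherent tight frames of bounded redundancy [QZL+20], and a modified objective [KKP21]. It is natural to hope for a checkable version of [GM17] too, especially since $T$ can be decomposed in polynomial time in this range [MSS16].

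Define a *certificate at level $\Lambda$* to be an algorithm that reads $A$, accepts only matrices that are benign above $\Lambda$, and accepts $A\sim\mathbb Q$ with high probability. Giving it the components rather than $T$ only strengthens a lower bound.

**Main results.** Let
$$\kappa_*=(\sqrt3-1)^2=4-2\sqrt3.$$
As soon as $n/d$ exceeds $\kappa_*$, a high spurious local maximum can be hidden among components that look Gaussian.

**Theorem 1.1.** *Fix $\epsilon>0$. Suppose $n\ge(\kappa_*+\epsilon)d$, $D\ge1$ and*
$$n\log^4d\le\Lambda=o\big(d\sqrt{n/D}\big).$$
*There is an efficiently samplable law $\mathbb P$ on $n\times d$ matrices with the following properties.*

*(a) With high probability under $\mathbb P$, the function $f$ has a non-degenerate local maximum $x$ with $f(x)>\Lambda$ and $\max_i|\langle\bar a_i,x\rangle|\le n^{-1/4}$.*

*(b) Uniformly over polynomials $p$ of degree at most $D$ in the entries of $A$,*
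$$|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}p}.$$

A certificate at level $\Lambda$ must distinguish $\mathbb P$ from $\mathbb Q$, and (b) says that polynomials of degree $D$ cannot. We may take $\Lambda=d\sqrt n/\operatorname{polylog}d$ with $D$ polylogarithmic. We may also take $D=d^2/(n\log^9d)$ and keep the spurious maximum inside the superlevel set of [GM17].

Degree $D$ is the usual proxy for running time $\exp(\widetilde O(D))$ [KWB19]. That correspondence is heuristic, but the following consequence is unconditional.

**Corollary 1.2.** *In the setting of Theorem 1.1, let $M$ be a symmetric $N\times N$ matrix whose entries are polynomials of degree at most $t$ in $A$. Suppose $\mathbb E_{\mathbb Q}\|M\|^{2q}\le1$ for an even $q\le D/t$ with $q/\log(2N)\to\infty$. Then $\|M\|\le1+o(1)$ with high probability under $\mathbb P$.*

Several conditions can be combined into one block-diagonal $M$. Thus norm bounds proved for Gaussian components by the moment method also hold for our counterexample, with the same leading constants. This turns the remark of Ge and Ma about spectral techniques into a theorem.

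For general algorithms we use the *bipartite planted clique conjecture* of Brennan and Bresler [BB20]. Let $n,d$ be polynomially related, $k=o(\sqrt n)$ and $k'=o(\sqrt d)$. The conjecture says that no randomized polynomial-time test distinguishes, with error $o(1)$, a uniform matrix in $\{0,1\}^{n\times d}$ from one in which a random $k\times k'$ submatrix has been set to ones.

**Theorem 1.3.** *Assume this conjecture, and let $d^{1+\epsilon}\le n\le d^{2-\epsilon}$. There is no polynomial-time certificate at any level $\Lambda\le d\sqrt n/\log^8d$.*

The rank, the level and the degree in these lower bounds are all matched by algorithms.

**Theorem 1.4.** *Fix $\epsilon,\zeta\in(0,1/3)$.*

*(a) For $n\le(\kappa_*-\epsilon)d$, there is a polynomial-time certificate at level $0$.*

*(b) For $n\le d^2/\log^8d$, there is a polynomial-time certificate at level $d\sqrt{n+d}\,\log^3d$.*

*(c) For $d^{1+\epsilon}\le n\le d^{2-\epsilon}$, there is a certificate at level $3(1+\zeta)n$ that runs in time $\exp(\widetilde O(d^2/n))$.*

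At $n=\kappa_*d$ the spectrally certifiable level therefore jumps from $0$ to $\widetilde\Theta(d^{3/2})$. The jump is computational: Gaussian components remain benign above $0$ up to a strictly larger ratio (Proposition 6.4).

Previous lower bounds for this model concern finding the components, by power iteration [WZ23] or by low-degree polynomials when $n\gg d^2$ [Wei23]. The sum-of-squares certificates of [GM15, JMX26] describe points whose value is close to the global maximum. We know of no earlier average-case lower bound for certifying this landscape.

The closest work certifies other properties of a Gaussian matrix. Hardness is known for restricted isometry [WBP16, DKWB21] and for the spread of a subspace [MW21, CdO22]. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] showed that sparse singular values can be bounded non-trivially up to sparsity roughly $k=n^{3/2}/d$, and our level $d\sqrt n=n^2/k$ comes from the same scale. Guruswami, Hsieh and Raghavendra [GHR24] certify spread in time $\exp(\widetilde O(d^2/n))$. Those hardness results exclude particular hypotheses that a landscape theorem might use. To exclude all hypotheses, one has to produce an actual local maximum.

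**Our techniques.** We show that a sparse unit vector $u$ with $\|A^\top u\|^2>3d$ creates a spurious local maximum, provided the rest of $A$ is randomly oriented. We hide such a vector among the top singular vectors of $A$, following the quiet planting idea of Bandeira, Kunisky and Wein [BKW20]. There is room to do so when $(\sqrt n+\sqrt d)^2>3d$, which explains $\kappa_*$. Because the planting is not a polynomial operation, we bound low-degree polynomials of $A$ directly, using spherical harmonics.

**Organization.** Section 2 fixes notation. Section 3 derives the lower bounds from two propositions, which are proved in Sections 4 and 5. Section 6 gives the certificates. Standard results are stated in Appendix A.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $P_x=I-xx^\top$ for a unit vector $x$. Entrywise powers are written $y^{\odot j}$, and $A_K$ is the submatrix with rows in $K$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\epsilon$ and $\zeta$. Algorithms may compute with and sample real numbers.

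A unit vector is *$k$-flat* if it has $k$ entries equal to $\pm1/\sqrt k$ and all others zero.

Let $H(x)=\sum_i\langle a_i,x\rangle^2a_ia_i^\top$. On the sphere,
$$\operatorname{grad}f(x)=4P_xH(x)x,\qquad \operatorname{Hess}f(x)=4P_x\big(3H(x)-f(x)I\big)P_x.$$
So $x$ is critical exactly when $A^\top(Ax)^{\odot3}=H(x)x$ is parallel to $x$, and then $H(x)x=f(x)x$. Combining this with the second-order condition, every local maximum satisfies
$$3H(x)\preceq f(x)\,(I+2xx^\top).\tag{2.1}$$
A critical point with negative definite Hessian is a *non-degenerate* local maximum.

## 3 Proof Overview

Suppose that $k$ components have inner product $s$ with $x$ and that the others contribute little. Then $f(x)\approx ks^4$. In the direction of one of these components, $3H(x)$ has size about $3s^2d$. So we expect $x$ to be stable when $ks^2>3d$. The first proposition makes this precise.

**Proposition 3.1.** *Fix $\epsilon>0$, let $d/2\le n\le d^2$, and let $u\in\mathbb R^n$ be $k$-flat. Let $A$ be a random matrix whose law is invariant under left multiplication by rotations that fix $u$. Put $\sigma=\|A^\top u\|$ and $\lambda=\sigma^4/k$. Suppose that with high probability*
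$$\|A\|\le6\sqrt n,\quad\|A\|_F^2\le\Big(1+\frac1{\log d}\Big)nd,\quad\sigma^2\ge(3+\epsilon)d,\quad\lambda\ge n\log^4d.\tag{3.1}$$
*Then with high probability $f$ has a non-degenerate local maximum $x$ with $f(x)\ge(1-o(1))\lambda$ and $\|Ax\|_\infty\le2\sigma/\sqrt k$.*

**The construction.** Given $\delta\in(0,1)$ and integers $m<n$ and $k\le n$, define $\mathbb P$ as follows.

1. Draw $G\sim\mathbb Q$. Draw a uniform unit vector $z$ in the span of the top $m$ left singular vectors of $G$.
2. Draw an independent uniform $k$-flat vector $u$.
3. Draw $R$ uniformly among orthogonal matrices with $Rz=u$.
4. Output $A=\sqrt{1-\delta}\,RG+\sqrt\delta\,G'$, where $G'\sim\mathbb Q$ is independent.

We add noise in step 4 because a discrete vector lying exactly in a known subspace is exposed to lattice reduction [ZSWB22].

**Proposition 3.2.** *Let $b=n/k$. If $Dnb^2/m^2\to0$, then $\mathbb P$ satisfies Theorem 1.1(b).*

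**Proof of Theorem 1.1.** The hypotheses imply $d/2\le n\le d^2$. Consider the first $\lceil(\kappa_*+\epsilon)d\rceil$ rows of $G$. The upper edge of their Marchenko–Pastur law is $(1+\sqrt{\kappa_*+\epsilon})^2>3$, and adding rows only increases singular values. So there is a constant $\delta\le1/10$ such that, for $m=\lfloor\delta d\rfloor$, the $m$-th singular value of $G$ is at least $\sqrt{(3+5\delta)d}$ with high probability. Use these $\delta$ and $m$, and take
$$k=\lfloor n^2/(100\Lambda)\rfloor.$$
Then $k\to\infty$ and $b\lesssim\Lambda/n$. Hence $Dnb^2/m^2\lesssim D\Lambda^2/(nd^2)\to0$, and Proposition 3.2 gives (b).

For (a), condition on $u$. The law of $A$ has the invariance required by Proposition 3.1. The first two bounds in (3.1) follow from Gaussian concentration, since $R$ preserves both norms.

We have $A^\top u=\sqrt{1-\delta}\,G^\top z+\sqrt\delta\,g$ for an independent standard Gaussian vector $g$. Projecting on the direction of $G^\top z$ gives $\sigma\ge\sqrt{1-\delta}\,\|G^\top z\|-\log d$ with high probability. Hence $\sigma^2\ge(3+\delta)d$.

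We also have $\sigma^2\ge n/9$. For $n\le4d$ this follows from the last bound. For $n>4d$ it holds because all singular values of $G$ exceed $0.49\sqrt n$. Therefore $\lambda\ge(100/81)\Lambda$.

Proposition 3.1 now gives a non-degenerate local maximum with $f(x)>\Lambda$ and $\|Ax\|_\infty^2\lesssim b=o(d/\sqrt n)$. The noise in step 4 ensures $\min_i\|a_i\|^2\ge\delta d/2$ with high probability. So $\max_i\langle\bar a_i,x\rangle^2=o(n^{-1/2})$. ∎

**Proof of Corollary 1.2.** Apply Theorem 1.1(b) to $p=\operatorname{tr}M^q$:
$$\mathbb E_{\mathbb P}\|M\|^q\le\mathbb E_{\mathbb P}\,p\le2(\mathbb E_{\mathbb Q}\,p^2)^{1/2}\le2N.$$
By Markov's inequality, $\Pr_{\mathbb P}[\|M\|\ge1+\eta]\le2N(1+\eta)^{-q}\to0$ for each fixed $\eta>0$. ∎

**Proof of Theorem 1.3.** Let $k=\lfloor\sqrt n/\log d\rfloor$, $k'=\lfloor\sqrt d/\log d\rfloor$ and $\mu=1/\log d$. We turn bits into Gaussians as in [MW15].

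Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(2\mu)$. Then $\varphi_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is a density. Replace each input bit $j$ by an independent sample from $\varphi_j$, and call the result $A$.

For a uniform input, $A\sim\mathbb Q$ exactly, and the certificate accepts with high probability.

For an input with planted submatrix $K\times K'$, the law of $A$ is within total variation distance $kk'e^{-\Omega(\log^2d)}=o(1)$ of that of $G+\mu\mathbf 1_K\mathbf 1_{K'}^\top$, where $G\sim\mathbb Q$. This law is invariant under rotations fixing $u=\mathbf 1_K/\sqrt k$. With high probability
$$\sigma^2=(1+o(1))\mu^2kk'=(1+o(1))\frac{\sqrt{nd}}{\log^4d}\gg d,\qquad\lambda=(1+o(1))\frac{d\sqrt n}{\log^7d},$$
and (3.1) holds. Proposition 3.1 gives a local maximum of value greater than $\Lambda$ with $\|Ax\|_\infty\le d^{1/4}$. All rows have norm $(1+o(1))\sqrt d$, so this maximum is far from every $\pm\bar a_i$, and the certificate must reject. It thus solves bipartite planted clique with error $o(1)$. ∎

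## 4 A Local Maximum Near the Planted Direction

In this section we prove Proposition 3.1. We solve a truncated version of the critical point equation by contraction, and then show that the truncation is inactive.

By invariance we may take $A=OA_0$, where $A_0$ is a fixed matrix satisfying (3.1) and $O$ is Haar distributed on the copy of $SO(n-1)$ that fixes $u$. Changing signs of rows does not change $f$, so assume $u=\mathbf 1_K/\sqrt k$. Put
$$v=A^\top u/\sigma,\qquad s=\sigma/\sqrt k,\qquad B=P_uA,\qquad\tau=\log d.$$
The quantities $v,\sigma,s,\lambda$ do not depend on $O$, and
$$A=s\mathbf 1_Kv^\top+B,\qquad B^\top\mathbf 1_K=0,\qquad\lambda=s^2\sigma^2=ks^4.$$
Since $\sigma\le6\sqrt n$, we have $s^2\gtrsim\log^4d$. Consequently
$$\tau=o(s),\qquad k=o(\sigma^2),\qquad k=o(n),\qquad n\tau^3=o(\lambda).\tag{4.1}$$

Let $\gamma=(3+\epsilon/2)^{-1/2}$. Let $\mathcal E$ be the event that $\|B_K\|\le\gamma\sigma$ and that every row of $B$ has norm at most $\gamma\sigma$.

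**Claim 4.1.** *The event $\mathcal E$ holds with high probability.*

*Proof.* For a unit vector $w\in\mathbb R^n$, the function $O\mapsto\|B^\top w\|$ is $6\sqrt n$-Lipschitz. Its mean square is at most $\|A_0\|_F^2/(n-1)\le(1+o(1))d$. By Lemma A.2, for each fixed $\eta>0$ it exceeds $\sqrt d+\eta\sigma$ with probability $e^{-\Omega(\sigma^2)}$.

Since $k+\log n=o(\sigma^2)$, we can take a union bound over the $n$ basis vectors and an $\eta$-net of the unit sphere of $\mathbb R^K$. This bounds the rows, and gives $\|B_K\|\le(\sqrt d+\eta\sigma)/(1-\eta)$. For small $\eta$ both bounds are at most $\gamma\sigma$. ∎

### 4.1 The truncated equation

Let $[t]$ be the point of $[-\tau,\tau]$ nearest to $t$. Define $\Psi:\mathbb R^n\to\mathbb R^n$ by
$$\Psi(\xi)_i=\begin{cases}(s+[\xi_i])^3-s^3,&i\in K,\\ [\xi_i]^3,&i\notin K.\end{cases}$$
For all $\xi$,
$$\|\Psi(\xi)_K\|\lesssim\sigma s\tau,\qquad\|\Psi(\xi)_{K^c}\|\le\sqrt n\,\tau^3.\tag{4.2}$$
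Moreover, $\Psi(\xi)-\Psi(\xi')=W(\xi-\xi')$ for a diagonal matrix $W$ with
$$0\le W_{ii}\le(3+o(1))s^2\quad(i\in K),\qquad0\le W_{ii}\le3\tau^2\quad(i\notin K).\tag{4.3}$$
For $y\in\mathbb R^d$, define
$$\phi(y)=\lambda^{-1}A^\top\Psi(By),\qquad F(y)=\frac{v+\phi(y)}{1+\langle v,\phi(y)\rangle}=v+\frac{P_v\phi(y)}{1+\langle v,\phi(y)\rangle}.$$

**Lemma 4.2.** *On $\mathcal E$, the map $F$ has a unique fixed point $y=y(O)$. It satisfies $\langle y,v\rangle=1$ and $\|y-v\|=o(1)$. Each coordinate of $\xi(O)=By(O)$ is an $O(\sqrt n)$-Lipschitz function of $O\in\mathcal E$.*

*Proof.* On $\mathcal E$ we have $\|A_K\|\le2\sigma$. By (4.1) and (4.2),
$$\sup_y\|\phi(y)\|\lesssim\frac{\sigma^2s\tau+n\tau^3}{\lambda}=o(1).$$
By (4.3), $\phi$ is $O(1)$-Lipschitz. Since $P_vA^\top=P_vB^\top$, the Lipschitz constant of $P_v\phi$ is at most
$$\lambda^{-1}\sup_W\|B^\top WB\|\le\frac{(3+o(1))s^2\gamma^2\sigma^2+O(n\tau^2)}{\lambda}=3\gamma^2+o(1).$$
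Thus $F$ has Lipschitz constant at most $3\gamma^2+o(1)$, which is bounded away from $1$. This proves the assertions about $y$.

Now let $O,O'\in\mathcal E$, and mark the objects belonging to $O'$ with primes. We have $A-A'=B-B'$, and $r:=\|B-B'\|\le6\sqrt n\,\|O-O'\|_F$. For some $W$ as in (4.3),
$$\lambda\big(\phi(y)-\phi'(y)\big)=(B-B')^\top\Psi(By)+A'^\top W(B-B')y.$$
The right side has norm $O\big(r(\sigma s^2+\sqrt n\,\tau^3)\big)=O(r\lambda/\sigma)$. So $\|F(y)-F'(y)\|\lesssim r/\sigma$. As $F'$ is a contraction, $\|y-y'\|\lesssim r/\sigma$. The rows of $B'$ have norm at most $\sigma$, so
$$|\xi_i-\xi_i'|\le r\|y\|+\sigma\|y-y'\|\lesssim r.\qquad∎$$

### 4.2 Removing the truncation

**Lemma 4.3.** *With high probability, $\mathcal E$ holds and $\|\xi\|_\infty\le\tau$.*

*Proof.* Let $S$ be a matrix of determinant one that permutes the coordinates in $K$ and changes some signs outside $K$. Then $Su=u$ and $\Psi(S\xi)=S\Psi(\xi)$. The substitution $O\mapsto SO$ preserves Haar measure, the event $\mathcal E$ and the map $\phi$. Hence $\xi(SO)=S\xi(O)$.

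Let $X$ be either $\xi_i$ with $i\notin K$, or $\xi_i-\xi_j$ with distinct $i,j\in K$. Some such $S$ reverses the sign of $X$: flip coordinate $i$, or exchange $i$ and $j$, and correct the determinant by another sign change outside $K$. Therefore the events $\mathcal E\cap\{X>\tau\}$ and $\mathcal E\cap\{X<-\tau\}$ have equal probability.

Extend $X$ to an $O(\sqrt n)$-Lipschitz function on the whole group. On one of these two events, the extension differs from its mean by more than $\tau$. By Lemma A.2, both have probability $e^{-\Omega(\tau^2)}$.

A union bound gives $|X|\le\tau$ for all of the at most $n^2$ choices. Finally $\sum_{j\in K}\xi_j=0$, so $|\xi_i|\le\max_{j\in K}|\xi_i-\xi_j|\le\tau$ for $i\in K$. ∎

**Proof of Proposition 3.1.** On the event of Lemma 4.3, we have $Ay=s\mathbf 1_K+\xi$ and $(Ay)^{\odot3}=s^3\mathbf 1_K+\Psi(\xi)$. Since $A^\top\mathbf 1_K=skv$,
$$A^\top(Ay)^{\odot3}=\lambda\big(v+\phi(y)\big),$$
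which is parallel to $F(y)=y$. So $x=y/\|y\|$ is a critical point. It satisfies $\|Ax\|_\infty\le s+\tau\le2s$ and
$$f(x)\ge k(s-\tau)^4/\|y\|^4=(1-o(1))\lambda.$$
A unit vector $w\perp x$ has $\langle w,v\rangle=o(1)$, so $\|A_Kw\|\le(\gamma+o(1))\sigma$. Therefore
$$3w^\top H(x)w\le3(s+\tau)^2\|A_Kw\|^2+3\tau^2\|A\|^2\le(3\gamma^2+o(1))\lambda<f(x).$$
The Hessian at $x$ is negative definite. ∎

## 5 Bounding Low-Degree Polynomials Using Spherical Harmonics

In this section we prove Proposition 3.2. Write $\eta=Dnb^2/m^2=o(1)$, and note that $D\le n$ for large $d$.

Normalize $p$ so that $\mathbb E_{\mathbb Q}p=0$ and $\mathbb E_{\mathbb Q}p^2\le1$. Averaging over $G'$ in step 4 preserves these two properties and the degree bound. It therefore suffices to show that $\mathbb E\,p(RG)=o(1)$.

Step 3 makes sense for every unit vector $u$. Let $\Phi_p(u)=\mathbb E[p(RG)\mid u]$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $S^{n-1}$, with the norm $\|\cdot\|_{L^2}$ of the uniform probability measure.

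**Lemma 5.1.** *We have $\Phi_p=\sum_j\Phi_j$, where $j$ ranges over even integers in $[2,D]$, $\Phi_j\in\mathcal H_j$, and $\|\Phi_j\|_{L^2}\le(4j/m)^{j/4}$.*

*Proof.* Let $Y$ have the law of $RG$ for $u=e_1$. Then $\Phi_p(Ue_1)=\mathbb E\,p(UY)$ for every orthogonal $U$. As $p$ ranges over all polynomials of degree at most $D$, the functions $\Phi_p$ therefore form a finite-dimensional rotation-invariant space of continuous functions. By Lemma A.4 it is a direct sum of some of the $\mathcal H_j$.

If $U_\theta$ rotates the first two coordinates by $\theta$, then $\Phi_p(U_\theta e_1)$ is a trigonometric polynomial of degree at most $D$. The element $\operatorname{Re}(u_1+\mathrm iu_2)^j$ of $\mathcal H_j$ restricts to $\cos j\theta$ on this circle. So only degrees $j\le D$ occur.

If $u$ is uniform on the sphere, then $R$ is Haar distributed and independent of $(G,z)$. In that case $(RG,u)=(RG,Rz)$ has the same law as $(G,z)$, and so
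$$\|\Phi_j\|_{L^2}^2=\mathbb E\big[p(G)\Phi_j(z)\big].$$
This vanishes for $j=0$ because $p$ is centered. It vanishes for odd $j$ because $z$ is symmetric given $G$.

For even $j$, let $z'$ be a conditionally independent copy of $z$ given $G$, and let $\rho=\langle z,z'\rangle$. The law of $(z,z')$ is rotation invariant. By Cauchy–Schwarz and Lemma A.4,
$$\|\Phi_j\|_{L^2}^4\le\mathbb E\big[\Phi_j(z)\Phi_j(z')\big]=\|\Phi_j\|_{L^2}^2\;\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\omega\big)^j.$$
Here $\rho$ and $\omega$ are distributed as coordinates of uniform unit vectors in $\mathbb R^m$ and $\mathbb R^{n-1}$. Both have $j$-th moment at most $(j/m)^{j/2}$. By Minkowski's inequality the last expectation is at most $(4j/m)^{j/2}$. ∎

Next we bound the mean of a harmonic over flat vectors.

**Lemma 5.2.** *Let $u$ be a uniform $k$-flat vector, $j\le n$ and $0<q\le1/(2b)$. For every $h\in\mathcal H_j$,*
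$$|\mathbb E\,h(u)|\le(3/q)^{j/2}\,e^{Cnb^2q^4}\,\|h\|_{L^2},$$
*where $C$ is a universal constant.*

*Proof.* Regard $h$ as a homogeneous harmonic polynomial on $\mathbb R^n$, and let $g\sim\mathcal N(0,I_n)$. By the mean value property,
$$h(u)=(qn)^{-j/2}\,\mathbb E_g\,h\big(\sqrt{qn}\,u+\sqrt{1-q}\,g\big).$$
Let $L$ be the density of $\sqrt{qn}\,u+\sqrt{1-q}\,g$ with respect to $\mathcal N(0,I_n)$. By Cauchy–Schwarz,
$$|\mathbb E\,h(u)|\le(qn)^{-j/2}\big(\mathbb E\,h(g)^2\big)^{1/2}\big(\mathbb E\,L(g)^2\big)^{1/2}.\tag{5.1}$$
For the first expectation, $\mathbb E\,h(g)^2=\mathbb E\|g\|^{2j}\,\|h\|_{L^2}^2\le(3n)^j\|h\|_{L^2}^2$.

For the second, let $u'$ be an independent copy of $u$ and put $\theta=q/(1-q^2)$. A Gaussian integral gives
$$\mathbb E\,L(g)^2=(1-q^2)^{-n/2}\,e^{-nq\theta}\;\mathbb E\,e^{\theta n\langle u,u'\rangle}.$$
Let $J$ be the size of the intersection of the two supports. Averaging over the signs turns the last factor into $\mathbb E\cosh(\theta b)^J$. A convex function of the hypergeometric variable $J$ has expectation at most that under the binomial law with parameters $k$ and $1/b$ [Hoe63, Theorem 4]. Since $\theta b\le1$,
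$$\mathbb E\cosh(\theta b)^J\le\exp\Big(\frac n{b^2}(\cosh\theta b-1)\Big)\le\exp\Big(\frac{n\theta^2}2+nb^2\theta^4\Big).$$
The quadratic terms cancel in
$$-\tfrac12\log(1-q^2)-q\theta+\tfrac12\theta^2=O(q^4).$$
So $\log\mathbb E\,L(g)^2\lesssim nb^2q^4$. Substituting in (5.1) proves the lemma. ∎

**Proof of Proposition 3.2.** For each even $j\in[2,D]$, take $q=(j/(nb^2))^{1/4}$. This is allowed because $(qb)^4=jb^2/n\le\eta$. The two lemmas give, for a universal $C'$,
$$|\mathbb E\,\Phi_j(u)|\le e^{Cj}\Big(\frac{36j}{mq^2}\Big)^{j/4}\le(C'\eta)^{j/8}.$$
Summing over $j$ yields $|\mathbb E\,p(RG)|=O(\eta^{1/4})=o(1)$. ∎

## 6 Matching Certificates

In this section we prove Theorem 1.4. Assume $n\le d^2/\log^8d$ and put $\Delta_0=\sqrt{d(n+d)}\,\log^3d$. All three certificates first check, for every $i$, that

$$\big|\|a_i\|^2-d\big|\le\sqrt d\log d,\qquad\|A\|\le2\sqrt{n+d},\tag{C1}$$

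$$\Big\|H(\bar a_i)-\|a_i\|^4\bar a_i\bar a_i^\top-n(I+2\bar a_i\bar a_i^\top)\Big\|\le\Delta_0.\tag{C2}$$

Under $\mathbb Q$, (C1) holds with high probability by Lemma A.1. For (C2), condition on $a_i$. The matrices $Y_j=\langle a_j,\bar a_i\rangle^2a_ja_j^\top$, $j\ne i$, are independent, with mean $I+2\bar a_i\bar a_i^\top$ and $\|\mathbb EY_j^2\|\lesssim d$. Set $Y_j$ to zero when its norm exceeds a large multiple of $d\log d$. This has probability at most $d^{-20}$ and changes the mean by $O(d^{-9})$. Lemma A.3(i) then bounds the deviation by $O(\sqrt{nd\log d}+d\log^2d)$ except with probability $O(d^{-10})$, so we can take a union bound over $i$.

### 6.1 From one inequality to the landscape

**Lemma 6.1.** *Suppose (C1) and (C2) hold, $\Delta_0\le\Delta=o(d^2)$, and uniformly over unit vectors $x$,*
$$f(x)\le3n+\Delta+(1+o(1))\,d\,\|Ax\|_\infty^2.\tag{6.1}$$
*Then for large $d$, the matrix $A$ is benign above every $\Lambda\in[3n+10^5\Delta,\ d^2/2]$. The $2n$ local maxima lie within $3\Delta_0/d^2$ of the points $\pm\bar a_i$.*

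*Proof.* Let $x$ be a local maximum. Choose $i$ maximizing $|\langle a_i,x\rangle|$, and put $c=\langle\bar a_i,x\rangle$. Test (2.1) against $\bar a_i$. Since $\bar a_i^\top H(x)\bar a_i=x^\top H(\bar a_i)x$, condition (C2) gives
$$3\|a_i\|^4c^2\le(f(x)-3n)(1+2c^2)+3\Delta_0.$$
By (6.1), $f(x)-3n\le\Delta+(1+o(1))c^2d^2$. Together these imply
$$c^2d^2\,\big(2-2c^2-o(1)\big)\le6\Delta.$$
Let $r=1/100$. If $2-2c^2>r^2$, then $c^2d^2\le7\cdot10^4\Delta$, and so $f(x)\le3n+10^5\Delta$. Otherwise $x$ lies within distance $r$ of $\pm\bar a_i$.

It remains to examine these caps. They are disjoint, because (C2) forces $\langle a_j,\bar a_i\rangle^2\|a_j\|^2\le3n+\Delta_0=o(d^2)$ for $j\ne i$.

By (6.1), $\max f\le(1+o(1))d^2$. Hölder's inequality then gives $\|H(x)-H(\bar a_i)\|\le(2r+o(1))d^2$ on the cap around $\bar a_i$. By (C1) and (C2), $H(\bar a_i)$ is within $o(d^2)$ of $d^2\bar a_i\bar a_i^\top$. Hence, on the cap, $w^\top H(x)w\le0.03d^2$ for every unit $w\perp x$, while $f(x)\ge0.99d^2$. So the Hessian is at most $-3d^2$ there. The cap is geodesically convex, so it contains at most one critical point.

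By (C2), $\|\operatorname{grad}f(\bar a_i)\|\le4\Delta_0$. At geodesic distance $t$ from the center we therefore have $f\le f(\bar a_i)+4\Delta_0t-\frac32d^2t^2$. The maximum over the cap is thus attained within distance $3\Delta_0/d^2=o(1)$ of the center. It is a local maximum of value at least $\|a_i\|^4>d^2/2$. The cap around $-\bar a_i$ is symmetric. ∎

### 6.2 Polynomial time

We use Cauchy–Schwarz and rearrange the cross terms, a device from [GM15]. Let $Z_i=a_ia_i^\top-I$. Let $M$ be the $nd\times nd$ matrix with blocks $M_{ij}=Z_jZ_i$ for $i\ne j$ and $M_{ii}=0$. The order of the two factors matters. The certificate checks
$$\|M\|\le d\sqrt{n+d}\,\log^2d.\tag{C3}$$

**Lemma 6.2.** *Under $\mathbb Q$, condition (C3) holds with high probability.*

*Proof.* For $S\subset[n]$, let $M^S$ keep only the blocks with $i\in S$ and $j\notin S$. Then $M$ is four times the average of $M^S$ over all $S$. By Markov's inequality it suffices to prove $\mathbb E\|M^S\|^2\lesssim d^2(n+d)\log^2d$ for each $S$.

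Condition on $(a_j)_{j\notin S}$. The block rows $X_i=[Z_jZ_i]_{j\notin S}$, $i\in S$, are then independent, and $\|M^S\|^2=\|\sum_iX_i^\top X_i\|$. We bound the two terms in Lemma A.3(iii).

For $y=(y_j)_{j\notin S}$, the $t$-th coordinate of $X_iy$ is $\langle Z_i,Q_t\rangle$, where $Q_t=\sum_jZ_je_ty_j^\top$. Since $\mathbb E\langle Z_i,Q\rangle^2\le2\|Q\|_F^2$,
$$\mathbb E_{a_i}\|X_iy\|^2\le2\sum_{j,l}\langle Z_j,Z_l\rangle\langle y_j,y_l\rangle\le2\|\Gamma\|\,\|y\|^2,$$
where $\Gamma$ is the Gram matrix of $(Z_j)_{j\notin S}$. Lemma A.3(iii), applied to $\operatorname{vec}(Z_j)\operatorname{vec}(Z_j)^\top$, gives $\mathbb E\|\Gamma\|\lesssim n+d^2\log d$. So the first term has expectation $O(nd^2\log d)$.

Put $\varrho=\max_i\|a_i\|$ and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. For a unit vector $y\in\mathbb R^d$, expanding $Z_iZ_jy$ into four terms gives
$$\|X_i^\top y\|^2=\sum_{j\notin S}\|Z_iZ_jy\|^2\le4\big(\mu^2\varrho^2\|A\|^2+n\varrho^4+\varrho^2\|A\|^2+n\big).$$
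In every fixed moment, $\mu^2$, $\varrho^2$ and $\|A\|^2$ are $O(d\log d)$, $O(d)$ and $O(n+d)$. Hence $\mathbb E\max_i\|X_i\|^2\lesssim d^2(n+d)\log d$, as required. ∎

**Proof of Theorem 1.4(b).** Accept if (C1)–(C3) hold. For a unit $x$, put $\alpha=Ax$ and $w=\alpha^{\odot2}$, so that $\|w\|^2=f(x)$. Since $x^\top(\sum_iw_iZ_i)x=f(x)-\|\alpha\|^2$,
$$\big(f(x)-\|\alpha\|^2\big)^2\le\Big\|\sum_iw_iZ_ix\Big\|^2=\sum_iw_i^2\|Z_ix\|^2+(w\otimes x)^\top M(w\otimes x).$$
Now $\|Z_ix\|^2\le\|a_i\|^2\alpha_i^2+1$. Expanding the left side and dividing by $f(x)$, when it is non-zero, gives
$$f(x)\le2\|A\|^2+1+\|M\|+(1+o(1))\,d\,\|\alpha\|_\infty^2.$$
So (6.1) holds with $\Delta=2d\sqrt{n+d}\,\log^2d$, and Lemma 6.1 applies. ∎

The constant $3$ in the next lemma also appears in the analysis of tight frames in [QZL+20].

**Lemma 6.3.** *Suppose (C1)–(C3) hold and $f(x)\le(3-\epsilon)d\,\|Ax\|_\infty^2$ for all unit $x$. Then for large $d$, the matrix $A$ is benign above $0$.*

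*Proof.* Let $x$ be a local maximum with $f(x)>0$, and define $i$ and $c$ as in Lemma 6.1. By (2.1),
$$3\|a_i\|^2\|Ax\|_\infty^2\le3\bar a_i^\top H(x)\bar a_i\le(3-\epsilon)d\,\|Ax\|_\infty^2(1+2c^2).$$
So $c^2\ge\epsilon/7$ and $f(x)\gtrsim d^2$. This exceeds the level certified in Theorem 1.4(b). ∎

**Proof of Theorem 1.4(a).** Check (C1)–(C3) and $\|A\|^2\le(3-\epsilon)d$. The last condition holds with high probability, because $(\sqrt n+\sqrt d)^2\le(3-2\epsilon)d$. It implies the hypothesis of Lemma 6.3. ∎

### 6.3 The level of Ge and Ma

**Proof of Theorem 1.4(c).** Let $\ell=\lceil(d^2/n)\log^2d\rceil$, $r=\lceil\ell\log d\rceil$ and $\eta=\zeta/(2\cdot10^5)$. We treat the $r$ largest coordinates of $Ax$ by exhaustive search and the others by one eigenvalue computation.

In addition to (C1) and (C2), check that
$$\|A_J\|^2\le(1+1/\log d)\,d\quad\text{for all }J\subset[n]\text{ with }|J|=r.\tag{C4}$$
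Since $r=\widetilde O(d^{1-\epsilon})$, this holds with high probability by Lemma A.1 and a union bound.

For each pair of positions in $(\mathbb R^d)^{\otimes\ell}$, take the tensor product with $\bar a_i\bar a_i^\top$ in these two positions and $P_{\bar a_i}$ in the others. These are mutually orthogonal projections. Their sum $\Pi_i$ is therefore a projection, and
$$\langle x^{\otimes\ell},\Pi_ix^{\otimes\ell}\rangle=\tbinom\ell2\,c_i^4(1-c_i^2)^{\ell-2},\qquad c_i=\langle\bar a_i,x\rangle.$$
Put $\nu=\binom\ell2n/d^2$ and $V=n\,\mathbb E_{\mathbb Q}\Pi_1+\eta\nu I$. The entries of $V$ are explicit moments on the sphere. Check that
$$\textstyle\sum_i\Pi_i\preceq(1+\eta)V.\tag{C5}$$
Apply Lemma A.3(ii) to the matrices $V^{-1/2}\Pi_iV^{-1/2}$, which have norm at most $1/(\eta\nu)$. It shows that (C5) fails with probability at most $d^\ell e^{-\eta^3\nu/3}$. This is $o(1)$ because $\nu\gtrsim\ell\log^2d$. All the checks take time $n^{O(r)}+d^{O(\ell)}=\exp(\widetilde O(d^2/n))$.

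Suppose they pass. Given a unit $x$, let $J$ index the $r$ largest values of $|\langle a_i,x\rangle|$. By (C4), the terms in $J$ contribute at most $(1+o(1))d\,\|Ax\|_\infty^2$ to $f(x)$. Also by (C4), each $i\notin J$ has $c_i^2\le3/r$, so $(1-c_i^2)^{\ell-2}=1-o(1)$.

Evaluate (C5) at $x^{\otimes\ell}$ and use $\mathbb E_{\mathbb Q}c_1^4\le3/d^2$:
$$\sum_{i\notin J}\langle a_i,x\rangle^4\le(1+o(1))(1+\eta)(3+\eta)n\le(3+6\eta)n.$$
So (6.1) holds with $\Delta=6\eta n$, and Lemma 6.1 gives the level $3(1+\zeta)n$. ∎

### 6.4 The gap is computational

Finally we verify that Gaussian components are benign at the levels covered by Theorem 1.1, including for ranks that [GM17] does not treat.

**Proposition 6.4.** *There is a constant $\kappa_1>\kappa_*$ such that the following hold with high probability under $\mathbb Q$.*

*(i) If $d/2\le n\le d^2/\log^8d$, then $A$ is benign above $n\log^4d$.*

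*(ii) If $n\le\kappa_1d$, then $A$ is benign above $0$.*

*Proof.* (i) By Lemma A.1 and a union bound, $\|A_J\|^2\le(1+o(1))d$ for all $J$ of size $\lceil d/\log^2d\rceil$. Let $J$ index the largest coordinates of $Ax$. The remaining coordinates have square at most $2\log^2d$, so they contribute at most $2\|A\|^2\log^2d$ to $f(x)$. Thus (6.1) holds with $\Delta=O(n\log^3d)$, and Lemma 6.1 applies.

(ii) By Theorem 1.4(a) we may assume $n\ge d/2$. Let
$$U=\big\{y^{\odot3}/\|y\|_4^2:\ y\in[-1,1]^n,\ y\ne0\big\},$$
a subset of the unit ball. Taking $y=Ax/\|Ax\|_\infty$ shows that
$$\sqrt{f(x)}\le\|Ax\|_\infty\sup_{u\in U}\|A^\top u\|.$$

For $|t|\le1$, the squared distance from $t^3$ to $\{0,\pm1\}$ is at most $8t^4(1-t^2)$. So each $u\in U$ is within squared distance $8(1-\|u\|^2)$ of a vector whose entries take at most three values. It follows that if $\langle g,u\rangle\ge(1-c)\|g\|$, then $g/\|g\|$ is within $6\sqrt c$ of such a vector.

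With high probability, a standard Gaussian $g$ has a constant fraction of its entries in each of $[0,1]$, $[2,3]$, $[4,5]$ and $[6,7]$. It is then at distance $\Omega(\sqrt n)$ from every three-valued vector. Hence $\mathbb E\sup_{u\in U}\langle g,u\rangle\le(1-c+o(1))\sqrt n$ for a small universal $c>0$.

By Lemma A.1, $\sup_{u\in U}\|A^\top u\|\le\sqrt d+(1-c+o(1))\sqrt n$ with high probability. For $\kappa_1=\kappa_*/(1-c)$, the square of this bound is at most $(3-\Omega(1))d$. Apply Lemma 6.3. ∎

## 7 Conclusion

The landscape of a random over-complete tensor is benign almost down to the value of a random guess, but spectral conditions can guarantee this only above $\widetilde\Theta(d\sqrt n)$. The obstruction already appears at rank $(4-2\sqrt3)d$. Under bipartite planted clique, verifying the conclusion of Ge and Ma is harder than decomposing the tensor.

Two questions remain. The constant $\kappa_*$ and the exponent $d^2/n$ are proved optimal here only against low-degree and spectral tests, and a reduction or a sum-of-squares lower bound would strengthen them. Also, our certificates match the curve $\Lambda=d\sqrt{n/D}$ at its two ends, and we do not know whether it can be matched in between.

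## A Toolbox

**Lemma A.1** (Gaussian matrices [Gor85, DS01, MP67]). *Let $G$ be an $n\times d$ standard Gaussian matrix, $g\sim\mathcal N(0,I_n)$, and $U$ a subset of the unit ball of $\mathbb R^n$. Each of the following holds with probability at least $1-e^{-t^2/2}$:*

- *$\|G\|\le\sqrt n+\sqrt d+t$;*
- *all $\min(n,d)$ singular values of $G$ are at least $|\sqrt n-\sqrt d|-t$;*
- *$\sup_{u\in U}\|G^\top u\|\le\sqrt d+\mathbb E\sup_{u\in U}\langle g,u\rangle+t$.*

*If $n/d\to\kappa\in(0,\infty)$ and $\beta<(1+\sqrt\kappa)^2$, then with high probability $\Omega(d)$ squared singular values exceed $\beta d$.*

**Lemma A.2** (Haar concentration [Mec19, Chapter 5]). *If $X:SO(N)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm and $N\ge3$, then $\Pr[|X-\mathbb EX|\ge t]\le2e^{-cNt^2/L^2}$ for a universal $c>0$.*

**Lemma A.3** (Matrix sums [Tro12, Tro16]). *Let $Y_i$ be independent symmetric $N\times N$ random matrices.*

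*(i) If $\mathbb EY_i=0$, $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le v$, then $\Pr[\|\sum Y_i\|\ge t]\le2Ne^{-t^2/(2v+2Rt/3)}$.*

*(ii) If $0\preceq Y_i\preceq RI$, $\sum\mathbb EY_i\preceq I$ and $0<\eta\le1$, then $\Pr[\|\sum Y_i\|\ge1+\eta]\le Ne^{-\eta^2/(3R)}$.*

*(iii) If $Y_i\succeq0$, then $\mathbb E\|\sum Y_i\|\lesssim\|\sum\mathbb EY_i\|+\log(2N)\,\mathbb E\max_i\|Y_i\|$.*

**Lemma A.4** (Spherical harmonics [AH12, Chapter 2]). *Let $n\ge3$. The spaces $\mathcal H_j$ are irreducible and pairwise inequivalent under the orthogonal group. Hence every finite-dimensional invariant subspace of $L^2(S^{n-1})$ is a direct sum of some of them.*

*If $(z,z')$ is a pair of unit vectors with rotation-invariant law, $\rho=\langle z,z'\rangle$ and $h\in\mathcal H_j$, then the Funk–Hecke and Laplace formulas give*
$$\mathbb E\big[h(z)h(z')\big]=\|h\|_{L^2}^2\;\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\omega\big)^j,$$
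*where $\omega$ is a coordinate of an independent uniform unit vector in $\mathbb R^{n-1}$.*
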